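# A SHORT PROOF OF POSTERIOR PROPRIETY FOR THE LATENT CURE RATE MARKER MODEL

Claude

*Autonomous unpublished manuscript*

Kim, Xi and Chen (2009) proved that their latent cure rate marker model has a proper posterior under flat priors on the hazard regression coefficients and the log baseline hazards, given conditions on the failure times, the rank of a covariate matrix and the remaining priors. We give a short proof under the same conditions. One elementary inequality bounds the posterior, in logarithmic coordinates, by the exponential of minus a sum of absolute values, and the conditions make this sum a norm. With the other conditions retained, the argument also replaces the rank condition by a necessary and sufficient one.

**1. Introduction.** Cure rate models describe survival data in which some subjects will never fail. The latent cure rate marker (LCRM) model of Kim, Xi and Chen (2009) places each subject in one of several unobserved risk groups, each with its own cure rate. When such a model is fitted with improper priors, one must check that the posterior has finite mass. Results of this kind are available for related cure rate models [Chen, Ibrahim and Sinha (1999) and Kim et al. (2007)] and for the Cox model [Chen, Ibrahim and Shao (2006)]. For the LCRM model, propriety is Theorem 1 of Kim, Xi and Chen (2009), the main theoretical result of that paper.

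The original proof bounds the likelihood and then integrates in three stages. First, it integrates out the cure rate parameters over an ordered region. Second, it selects one failure from each time interval but one, bounds the other factors by constants and integrates out the corresponding hazards. Third, it selects a linearly independent set of failures in the remaining interval and makes a linear change of variables. We keep its likelihood bound and its use of log hazards, but replace all three stages by one pointwise estimate. All failures enter this estimate in the same way, so there is no selection of observations, order of integration or linear change of variables.

The idea of proving propriety through a norm bound is not new. Michalak and Morris (2016) developed it, under the name exponentiated norm bound, for generalized linear mixed models. Closest to our estimate is that of Li and Huang (2023), who proved that their Cox catalytic prior is proper by bounding in this way an exponential regression likelihood with a fixed baseline hazard. Our observation is that, in the LCRM model, the unknown hazards, the regression coefficients and the ordered cure rate parameters all fit into a single explicit norm. No result of these papers is used in the proofs.

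Section 2 recalls the model. The propriety theorem is stated in Section 3, and the exact form of the rank condition in Section 4. Section 5 contains a brief discussion, and the proofs are in the Appendix.

## 2. The model.

2.1. *Preliminary.* For subject $i=1,\dots,n$, we observe a time $y_i\ge0$, covariates $\mathbf x_i\in\mathbb R^p$ and $\mathbf z_i$, and an indicator $\nu_i$, which is 1 for a failure and 0 for right censoring. Fix $0=s_0<s_1<\dots<s_J=\infty$, and let $\delta_{ij}$ be the indicator that $y_i\in(s_{j-1},s_j]$. Write
$$
\mathcal F=\{i:\nu_i=1\},\qquad d_j=\sum_{i=1}^n\nu_i\delta_{ij},\qquad d=\sum_{j=1}^J d_j .
$$
When $y_i>0$, let $j_i$ be the index of the interval containing $y_i$.

The baseline hazard $h_0$ equals $\lambda_j>0$ on $(s_{j-1},s_j]$. For $\boldsymbol\beta\in\mathbb R^p$, put
$$
r_i=e^{\mathbf x_i'\boldsymbol\beta}h_0(y_i),\qquad H_i=e^{\mathbf x_i'\boldsymbol\beta}\int_0^{y_i}h_0(t)\,dt .
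$$

2.2. *The LCRM likelihood.* Fix the number $G$ of groups, and let $0<\theta_1<\dots<\theta_G$. Subject $i$ has a latent group $g_i$ with
$$
P(g_i=k)=\frac{\exp(\mathbf z_i'\boldsymbol\phi_k)}{\sum_{l=1}^G\exp(\mathbf z_i'\boldsymbol\phi_l)},\qquad \boldsymbol\phi_G=\mathbf 0 .
$$
Given $g_i$, the subject has a Poisson number $N_i$ of latent causes of failure, with mean $\theta_{g_i}$. Given $N_i$, the likelihood contribution is $N_ir_ie^{-N_iH_i}$ for a failure and $e^{-N_iH_i}$ for a censored time. Subjects are independent. Summing over the latent variables therefore gives the likelihood $\prod_{i=1}^nL_i$, where
$$
L_i=\begin{cases}E\big[N_ir_ie^{-N_iH_i}\big], & \nu_i=1,\\[2pt] E\big[e^{-N_iH_i}\big], & \nu_i=0,\end{cases}\tag{1}
$$
and $E$ averages over $(g_i,N_i)$ with the parameters fixed. Evaluating these expectations yields equation (10) of Kim, Xi and Chen (2009), but we shall not need that expression.

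**3. The prior and posterior distributions.** We take the joint prior
$$
\pi(\boldsymbol\beta,\boldsymbol\theta,\boldsymbol\phi,\boldsymbol\lambda)\propto
\pi(\boldsymbol\phi)\prod_{j=1}^J\lambda_j^{-1}\prod_{k=1}^G\theta_k^{a_k-1}e^{-b_k\theta_k},
\qquad 0<\theta_1<\dots<\theta_G,\tag{2}
$$
where $\pi(\boldsymbol\phi)$ is the density of independent $N(\mathbf 0,c_{02}I)$ vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_{G-1}$. Let
$$
u_j=\log\lambda_j,\qquad v_k=\log\theta_k,\qquad \boldsymbol\xi=(\mathbf u,\boldsymbol\beta,\mathbf v)\in\mathbb R^{J+p+G}.
$$
Since $du_j=d\lambda_j/\lambda_j$ and $dv_k=d\theta_k/\theta_k$, the unnormalized posterior density of $(\boldsymbol\xi,\boldsymbol\phi)$ is
$$
\pi^*(\boldsymbol\xi,\boldsymbol\phi)=\pi(\boldsymbol\phi)\prod_{k=1}^G\theta_k^{a_k}e^{-b_k\theta_k}\prod_{i=1}^nL_i\tag{3}
$$
for $v_1<\dots<v_G$, and zero elsewhere. The posterior, with or without the latent variables, is proper exactly when $\pi^*$ has a finite positive integral. Positivity is clear from (1), so only finiteness is at issue.

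THEOREM 1 [Kim, Xi and Chen (2009)]. *Let $X_j$ denote the $n\times(p+1)$ matrix with rows $\nu_i\delta_{ij}(1,\mathbf x_i')$. Under the prior (2), the posterior is proper if the following conditions hold:*

(i) *$y_i>0$ for every $i\in\mathcal F$;*

(ii) *$d_j\ge1$ for $j=1,\dots,J$;*

(iii) *$X_{j^*}$ has full rank $p+1$ for some $j^*$;*

(iv) *$c_{02}>0$; $a_k>0$ and $b_k\ge0$ for $k<G$; $b_G>0$; and $A\equiv d+\sum_{k=1}^Ga_k>0$.*

These are the original conditions. In particular, $a_G$ may be negative and $b_1,\dots,b_{G-1}$ may vanish. The proof in the Appendix shows that $\pi^*\le C\pi(\boldsymbol\phi)e^{-\rho(\boldsymbol\xi)}$ for a constant $C$, where
$$
\rho(\boldsymbol\xi)=A|v_G|+\sum_{k<G}a_k|v_k-v_G|+\sum_{i\in\mathcal F}|u_{j_i}+\mathbf x_i'\boldsymbol\beta|,\tag{4}
$$
and that $\rho$ is a norm.

**4. A necessary and sufficient condition.** The proof of Theorem 1 discards the time that a subject spends in the intervals before the one in which the failure occurs. Keeping this time gives the following complement, which is not needed for Theorem 1.

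THEOREM 2. *Assume* (i), (ii) *and* (iv). *Under the prior (2), the posterior is proper if and only if $(\mathbf u,\boldsymbol\beta)=\mathbf 0$ is the only solution of*
$$
u_{j_i}+\mathbf x_i'\boldsymbol\beta=0\quad(i\in\mathcal F),\qquad u_1\le\dots\le u_J.\tag{5}
$$

Conditions of this type are familiar from the existence of maximum likelihood estimates in log-linear and piecewise exponential models [Haberman (1973) and Friedman (1982)] and from posterior propriety for the Cox model [Chen, Ibrahim and Shao (2006)].

For example, let $p=1$ and $J=3$, with exactly one failure in each interval, and assume (iv). Then (iii) fails. If the covariates of the successive failures are $0,1,0$, the equations in (5) give $\mathbf u=(0,-\beta,0)$. The ordering forces $\beta=0$, so the posterior is proper. If they are $0,1,2$, then $\beta=-1$ and $\mathbf u=(0,1,2)$ solve (5), so the posterior is improper.

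**5. Discussion.** Because the bound is pointwise, it also controls the tails. Under (i)–(iv), $\exp\{\rho(\boldsymbol\xi)/2\}$ has a finite posterior mean, so $\boldsymbol\beta$, $\log\lambda_j$ and $\log\theta_k$ have posterior moments of all orders.

The proof of Theorem 1 also uses very little of the latent structure. For finiteness, it needs only that $N_i$ is a nonnegative integer with $E[N_i]\le\theta_G$ and that $\pi(\boldsymbol\phi)$ is a probability density. Thus the multinomial logistic model for $g_i$ can be replaced by any other membership model whose parameters have an independent proper prior.

## APPENDIX: PROOFS OF THEOREMS

PROOF OF THEOREM 1. For $a,b>0$, there is a constant $C_{a,b}$ such that
$$
t^ae^{-bt}\le C_{a,b}\,e^{-a|\log t|},\qquad t>0.\tag{A.1}
$$
Indeed, $t^ae^{-bt}e^{a|\log t|}=\max(1,t^{2a})e^{-bt}$ is bounded.

By (1), a censored subject has $L_i\le1$. For a failure, (i) gives $\Delta_i\equiv y_i-s_{j_i-1}>0$, and $H_i\ge\Delta_ir_i$. Since $Ne^{-NH_i}\le Ne^{-H_i}$ for $N=0,1,2,\dots$ and $E[N_i]\le\theta_G$,
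$$
L_i\le\theta_Gr_ie^{-H_i}\le\theta_Gr_ie^{-\Delta_ir_i},\qquad i\in\mathcal F.\tag{A.2}
$$
Insert these bounds into (3), and drop the factors $e^{-b_k\theta_k}\le1$ for $k<G$. On the region $\theta_1<\dots<\theta_G$, we obtain
$$
\pi^*(\boldsymbol\xi,\boldsymbol\phi)
\le\pi(\boldsymbol\phi)\,\theta_G^{A}e^{-b_G\theta_G}
\prod_{k<G}\Big(\frac{\theta_k}{\theta_G}\Big)^{a_k}
\prod_{i\in\mathcal F}r_ie^{-\Delta_ir_i}
\le C\,\pi(\boldsymbol\phi)\,e^{-\rho(\boldsymbol\xi)} .\tag{A.3}
$$
The last step uses $\theta_k/\theta_G=e^{-|v_k-v_G|}$ and applies (A.1) to $t=\theta_G$ and to each $t=r_i=\exp(u_{j_i}+\mathbf x_i'\boldsymbol\beta)$.

By (iv), the function $\rho$ in (4) is a seminorm. Suppose that $\rho(\boldsymbol\xi)=0$. Then $\mathbf v=\mathbf 0$, and $u_{j_i}+\mathbf x_i'\boldsymbol\beta=0$ for all $i\in\mathcal F$. In particular $X_{j^*}(u_{j^*},\boldsymbol\beta')'=\mathbf 0$, so $\boldsymbol\beta=\mathbf 0$ by (iii), and then $\mathbf u=\mathbf 0$ by (ii). Thus $\rho$ is a norm on $\mathbb R^{J+p+G}$, and so $\rho(\boldsymbol\xi)\ge\varepsilon\|\boldsymbol\xi\|_1$ for some $\varepsilon>0$. Hence
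$$
\iint\pi^*\,d\boldsymbol\xi\,d\boldsymbol\phi\le C\int e^{-\varepsilon\|\boldsymbol\xi\|_1}\,d\boldsymbol\xi=C\,(2/\varepsilon)^{J+p+G}<\infty.\qquad\square
$$

PROOF OF THEOREM 2. For $i\in\mathcal F$, the full cumulative hazard is
$$
H_i=\Delta_ir_i+\sum_{l<j_i}(s_l-s_{l-1})\,e^{u_l+\mathbf x_i'\boldsymbol\beta}.\tag{A.4}
$$

Suppose first that (5) has only the zero solution. Use the first inequality in (A.2), together with (A.4) and $e^w\ge w^+\equiv\max(w,0)$. The argument for (A.3), which did not use (iii), now gives $\pi^*\le C\pi(\boldsymbol\phi)e^{-\tilde\rho(\boldsymbol\xi)}$, where
$$
\tilde\rho(\boldsymbol\xi)=\rho(\boldsymbol\xi)+\sum_{i\in\mathcal F}\sum_{l<j_i}(s_l-s_{l-1})(u_l+\mathbf x_i'\boldsymbol\beta)^+ .
$$
If $\tilde\rho(\boldsymbol\xi)=0$, then $\mathbf v=\mathbf 0$, and for each $i\in\mathcal F$ we have $u_{j_i}=-\mathbf x_i'\boldsymbol\beta$ and $u_l\le u_{j_i}$ for $l<j_i$. By (ii), $(\mathbf u,\boldsymbol\beta)$ solves (5), so $\boldsymbol\xi=\mathbf 0$. The continuous nonnegative function $\tilde\rho$ therefore has a positive minimum $\varepsilon$ on $\{\|\boldsymbol\xi\|_1=1\}$. Positive homogeneity gives $\tilde\rho(\boldsymbol\xi)\ge\varepsilon\|\boldsymbol\xi\|_1$, and the posterior is proper.

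Conversely, let $(\bar{\mathbf u},\bar{\boldsymbol\beta})\ne\mathbf 0$ solve (5). Keeping only the term $N_i=\nu_i$ in (1), we have
$$
\prod_{i=1}^nL_i\ge\theta_1^de^{-n\theta_G}\prod_{i\in\mathcal F}r_ie^{-H_i}.\tag{A.5}
$$
Translate $(\mathbf u,\boldsymbol\beta)$ by $t(\bar{\mathbf u},\bar{\boldsymbol\beta})$ with $t\ge0$. For $i\in\mathcal F$, this leaves $r_i$ unchanged. By (A.4), it does not increase $H_i$, because $\bar u_l+\mathbf x_i'\bar{\boldsymbol\beta}=\bar u_l-\bar u_{j_i}\le0$ for $l<j_i$.

The product over $\mathcal F$ in (A.5) has a positive minimum on the closed unit ball $B$ of $\mathbb R^{J+p}$. It therefore has the same lower bound on $B+\{t(\bar{\mathbf u},\bar{\boldsymbol\beta}):t\ge0\}$, a set of infinite volume. By (3), $\int\pi^*\,d\mathbf u\,d\boldsymbol\beta=\infty$ for every $\boldsymbol\phi$ and every ordered $\mathbf v$, so the posterior is improper. $\square$
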